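# Submodular Priors Generate Neither Hubs nor Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we ask which networks can be generated by a *submodular prior*, meaning any distribution over graphs whose energy is submodular in the edge set and ignores node labels. Such priors have been proposed as a model of preferential attachment. We assume nothing else about the energy. It may be non-local, and it may change arbitrarily with the number of nodes $n$.

For graphs of any density, we show that the probability of an edge $uv$ given the rest of a typical sample is $O((d_u+d_v+d_*+1)\log n/n)$, where $d_*$ is the median degree. It follows that short cycles are scarce, and that the largest degree is at most $n^{o(1)}$ times one plus the average degree.

For graphs with a local limit we obtain sharp bounds. The limit is a tree, and its degree distribution decays at least as fast as $(C/k)^{k/2}$. If the mean degree is $m$, then expected sphere sizes grow at a rate between $m$ and $m+1$, and the degree variance lies between $m$ and $2m$. Any local structure that violates these bounds is exponentially unlikely under every submodular prior.

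## 1 Introduction and Overview

Submodular set functions are a convenient way to encode beliefs about graph structure, because they have tractable convex relaxations. Defazio (2014, Chapter 7), following Defazio and Caetano (2012), uses them to learn scale-free networks. The energy there is $\sum_v h(d_v)$ with $h$ concave. The motivation is that diminishing returns express the preferential attachment rule of Barabási and Albert (1999): the more edges a graph has, the cheaper the next one is.

This motivation concerns submodularity itself, and applies equally to energies that are not functions of the degrees. A submodular energy can reward triangles, paths, connectivity, or patterns that span the whole graph. It is therefore natural to ask:

> *Which networks can be generated by some submodular prior?*

We show that the class is very restricted. Any reward strong enough to produce hubs or clustering gives still more probability to a denser graph.

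Section 2 sets up the problem, Section 3 states the results and Section 4 relates them to earlier work. The proofs are in Sections 5 and 6. The standard results that we use are listed in Appendix A.

## 2 Problem Setup

### 2.1 Submodular priors

We identify a simple graph on $V=\{1,\dots,n\}$ with its edge set. We write $G+e$ and $G-e$ for $G$ with the pair $e$ present and absent.

**Definition 2.1.** A *submodular prior* is a distribution $\mu(G)\propto\exp(-F(G))$, where $F$ is real valued, submodular, and invariant under relabelling of the nodes. Equivalently, $\mu$ is positive, is invariant under relabelling, and satisfies
$$\mu(G)\,\mu(G')\le\mu(G\cup G')\,\mu(G\cap G').\tag{1}$$

The class includes:

- degree priors with concave $h$;
- exponential random graph (ERG) models with any edge parameter and non-negative coefficients on all other subgraph counts;
- the random-cluster model on the complete graph with cluster weight at least $1$.

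Energies may be added together, and all parameters may depend on $n$.

We write $d_v$ for the degree of $v$, $\bar d$ for the average degree and $N_k$ for the number of nodes of degree $k$. The median degree $d_*$ is the least integer such that at least $n/2$ nodes have degree at most $d_*$. Note that $d_*\le2\bar d$. The probability of $e$ given the rest of the graph is
$$q_e(G)=\frac{\mu(G+e)}{\mu(G+e)+\mu(G-e)}.$$

### 2.2 Local limits

Let $\pi_G$ be the law of the component of a uniformly random node of $G$, rooted at that node. Let $\pi$ be a law on connected, locally finite rooted graphs. For random graphs $G_n$ we write $G_n\to\pi$ if, for every $r$ and every finite rooted graph $t$, the fraction of nodes whose $r$-ball is isomorphic to $t$ converges in probability to the corresponding probability under $\pi$. Neighbourhoods of $\pi$ refer to the topology given by these ball probabilities.

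**Definition 2.2.** The law $\pi$ is *attainable* if $G_n\to\pi$ for samples $G_n$ from some submodular priors, along some sequence $n\to\infty$.

We write $p_k$ for the probability under $\pi$ that the root has degree $k$, and $\rho_\ell$ for the expected number of nodes at distance $\ell$ from the root. So $\rho_0=1$, and $m=\rho_1$ is the mean degree. No moments are assumed finite.

## 3 What a Submodular Prior Can Generate

### 3.1 Graphs of any density

Our first result limits the strength of attachment in a typical sample.

**Theorem 3.1.** *Let $G$ be drawn from a submodular prior on $n\ge2$ nodes. With probability at least $1-2n^{-5}$, every pair $uv$ satisfies*
$$q_{uv}(G)\le1800\,(d_u+d_v+d_*+1)\,\frac{\log n}{n}.$$

The bound holds however many neighbours $u$ and $v$ share. It is also additive in the two degrees, whereas (1) forces hubs to attract each other at least multiplicatively. These two observations give the two parts of the next theorem.

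**Theorem 3.2.** *There are absolute constants $C$ and $n_0$ such that every submodular prior on $n\ge n_0$ nodes has the following properties.*

1. *For all $\ell\ge3$ and $\Delta\ge1$, let $Z$ be the number of $\ell$-cycles whose nodes all have degree at most $\Delta$. Then*
$$\mathbb E\big[Z\,\mathbf 1\{d_*\le\Delta\}\big]\le C(\Delta+1)^{\ell}\log n.$$
2. *With probability at least $1-e^{-\sqrt{\log n}}$,*
$$\max_v d_v\le(1+\bar d)\,e^{10\sqrt{\log n}}.$$

A graph with degrees of order $\Delta$ and a constant clustering coefficient has order $n\Delta^2$ triangles. Part 1 excludes this whenever $\Delta=o(n/\log n)$. Under a power law with any exponent $\alpha>1$ and a cut-off polynomial in $n$, the largest degree exceeds the average by a power of $n$. Part 2 excludes this. Both theorems are proved in Section 5.

### 3.2 Graphs with a local limit

**Theorem 3.3.** *Let $\pi$ be attainable. Then:*

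1. *$\pi$ is supported on trees.*
2. *There is a constant $C=C(\pi)$ such that $p_k\le(C/k)^{k/2}$ for all $k\ge1$.*
3. *For all $\ell\ge0$,*
$$m\rho_\ell\le\rho_{\ell+1}\le(m+1)\rho_\ell.$$
*In particular, the variance of the degree lies between $m$ and $2m$.*

A prior need not concentrate on one local structure, since it may be a mixture of several phases. This does not enlarge the class.

**Theorem 3.4.** *Suppose $\pi$ is not attainable. Then there are a neighbourhood $O$ of $\pi$ and $c>0$ such that, for all large $n$, every submodular prior satisfies $\mu(\pi_G\in O)\le e^{-cn}$.*

Erdős–Rényi graphs attain the lower bounds in Theorem 3.3. The upper bounds are also tight.

**Proposition 3.5.** *For every $m\ge1$ there is an attainable law with mean degree $m$, degree variance $2m$, and $\rho_{\ell+1}=(m+1)\rho_\ell$ for all $\ell\ge1$. There is also an attainable law with $p_k\ge(c/k)^{k/2}$ for all $k\ge1$ and some $c>0$.*

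These results are proved in Section 6.

## 4 Relation to Existing Work

The tendency of ERG models to collapse onto trivial graphs is known as degeneracy. Jonasson (1999) studied it for the random triangle model. For dense models with fixed positive coefficients on finitely many subgraph counts, Bhamidi, Bresler and Sly (2011) and Chatterjee and Diaconis (2013) showed that samples resemble Erdős–Rényi graphs.

The closest work at bounded average degree is that of Mukherjee (2020). For a fixed degree weight $f$ of moderate growth, he shows that limiting degree laws have the form $p_k\propto\theta^ke^{f(k)}/k!$. This already gives light tails for the particular weights used by Defazio (2014), once the edge penalty is scaled to keep the graph sparse. He also proves that rewarding stars causes degeneracy.

Models outside our class can have the features that we exclude. Cook and Dembo (2024) obtain planted hubs and cliques from slowly growing functions of subgraph counts. They call a model ferromagnetic when these functions are monotone, which does not imply (1). Chakraborty, van der Hofstad and den Hollander (2024) obtain a linear number of triangles by rewarding the nodes that lie in a triangle.

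Each of these analyses starts from an explicit energy. Condition (1) by itself is studied in statistics as total positivity (Karlin and Rinott, 1980; Lauritzen, Uhler and Zwiernik, 2021). We are not aware of earlier bounds on degrees or cycles that use only (1) and symmetry.

Our proofs borrow several ideas. Duplicating nodes goes back to Zykov (1949). Revealing a small sample to suppress fluctuations is the pinning technique of Montanari (2008). The coupling in Section 6.2 is in the spirit of van den Berg and Maes (1994), and the manipulation of the renewal equation there is due to Kaluza (1928). The Gaussian integral in Section 6.4 comes from the physics literature (Burda, Correia and Krzywicki, 2001).

## 5 Theory for Graphs of Any Density

In this section we prove Theorems 3.1 and 3.2. We use repeatedly that, by (1), the odds $\mu(G+e)/\mu(G-e)$ are non-decreasing in $G$.

### 5.1 Proof of Theorem 3.1

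The idea is to make order $n$ duplicates of both $u$ and $v$. The cost of doing so is roughly linear in $n$, but it creates order $n^2$ pairs that are each as attractive as $uv$.

*Proof.* For $X\subseteq V$, let $s_X$ be the number of edges of $G$ that touch $X$. Let $[G]_X$ be the set of graphs that agree with $G$ on all pairs not touching $X$. Call $G$ *typical* if
$$\mu(G\setminus S)\le n^{7|S|}\mu(G)\quad\text{for all }S\subseteq G,\tag{2}$$
$$\mu([G]_X)\le2^n\,n^{7(s_X+1)}\mu(G)\quad\text{for all }X\subseteq V.\tag{3}$$
Changing the order of summation gives
$$\mathbb E\sum_{\emptyset\ne S\subseteq G}n^{-7|S|}\frac{\mu(G\setminus S)}{\mu(G)}\le(1+n^{-7})^{\binom n2}-1\le n^{-5},$$
$$\mathbb E\sum_X2^{-n}n^{-7(s_X+1)}\frac{\mu([G]_X)}{\mu(G)}\le n^{-7}(1+n^{-7})^{\binom n2}\le n^{-5}.$$
By Markov's inequality, $G$ is typical with probability at least $1-2n^{-5}$.

Fix a typical $G$ and a pair $uv$. Put $K=d_u+d_v+d_*+1$ and $r=\mu(G+uv)/\mu(G-uv)$. The claim is trivial if $K>n/300$, so assume otherwise.

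Choose disjoint sets $U,U'$ of $k=\lfloor n/5\rfloor$ nodes each, all of degree at most $d_*$, and none equal or adjacent to $u$ or $v$. Let $X=U\cup U'\cup\{u,v\}$, so that $s_X+1\le nK$. For $x\in U$ and $y\in U'$, let $G_{xy}$ be the copy of $G$ obtained by exchanging $u$ with $x$ and $v$ with $y$. It lies in $[G]_X$.

Let $R$ be the set of pairs outside $G$ that belong to some $G_{xy}-xy$. Each such pair touches $u$ or $v$, or joins $U$ to a neighbour of $u$, or joins $U'$ to a neighbour of $v$. Hence $|R|\le2nK$.

For each pair in $R$ choose one copy that contains it, and let $\Gamma$ be the union of $G$ and the chosen copies. Then $|\Gamma\setminus G|\le4nK$. By (1) and (2), adding a copy $G'$ to any graph $\Gamma'$ multiplies its probability by at least
$$\mu(G')/\mu(G'\cap\Gamma')\ge n^{-7|G'\setminus\Gamma'|}.$$
Adding the chosen copies one at a time gives $\mu(\Gamma)\ge n^{-28nK}\mu(G)$.

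At least $k^2-kd_*-4nK\ge n^2/50$ pairs $xy$ between $U$ and $U'$ are absent from $\Gamma$. Since $\Gamma\supseteq G_{xy}-xy$, each of them has odds at least $r$ in every graph containing $\Gamma$. We sum over all subsets of these pairs and apply (3):
$$(1+r)^{n^2/50}\,n^{-28nK}\mu(G)\le\mu([G]_X)\le2^n\,n^{7nK}\mu(G).$$
Therefore $q_{uv}=r/(1+r)\le\log(1+r)\le1800K\log n/n$. $\square$

### 5.2 Proof of Theorem 3.2

Let $S_D(G)=\sum_vd_v\mathbf 1\{d_v\ge D\}$. Under a power law, $S_{3D}$ is a constant fraction of $S_D$. The following lemma shows that this is unlikely.

**Lemma 5.1.** *There is an absolute constant $C$ such that, for all $D\ge b\ge1$ and $T\ge1$,*
$$\mathbb E\big[S_{3D}\,\mathbf 1\{S_0\le bn,\ S_D\le T\}\big]\le CT\sqrt{b\log n/D}.$$

*Proof.* Call the left side $\sigma$. We may assume $D\le n$. Fix a pair $uv$, and let
$$\mathcal A=\{uv\in G,\ d_u\ge3D,\ S_0\le bn,\ S_D\le T\}.$$
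Define $\mathcal B$ in the same way with $d_v$ in place of $d_u$. By symmetry both families have probability $\sigma/(n(n-1))$.

We will apply Fact A.1. Every graph in $\mathcal A\wedge\mathcal B$ contains $uv$ and has $S_0\le bn$, so $n(n-1)\,\mu(\mathcal A\wedge\mathcal B)\le bn$. A degree in a union of two graphs is at most twice the larger of the two degrees. So $\mathcal A\vee\mathcal B$ is contained in
$$\mathcal J_{uv}=\{uv\in G,\ d_u,d_v\ge3D,\ S_0\le2bn,\ S_{2D}\le4T\}.$$
Summing over ordered pairs,
$$n(n-1)\,\mu(\mathcal J_{uv})=\mathbb E\sum_{(x,y)}q_{xy}(G)\,\mathbf 1\{G+xy\in\mathcal J_{xy}\}.$$
If $G+xy\in\mathcal J_{xy}$, then $G$ itself has $d_x,d_y\ge2D$, $d_*\le4D$ and $S_{2D}\le4T$. In particular $d_x+d_y+d_*+1\le3(d_x+d_y)$. At most $2T/D$ nodes have degree at least $2D$, so the sum of $d_x+d_y$ over the contributing pairs is at most $16T^2/D$. Theorem 3.1 now gives
$$n(n-1)\,\mu(\mathcal J_{uv})\le\frac{C'T^2\log n}{nD}+2n^{-3}\le\frac{C''T^2\log n}{nD}.$$
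By Fact A.1, $\sigma^2\le C''T^2b\log n/D$. $\square$

*Proof of Theorem 3.2.* For part 1, let $f_e$ count the paths of length $\ell-1$ in $G-e$ that join the ends of $e$ and whose nodes have degree at most $\Delta$ in $G-e$. Set $f_e=0$ if $d_*(G-e)>\Delta$. Since $f_e$ does not depend on the state of $e$,
$$\mathbb E\big[Z\,\mathbf 1\{d_*\le\Delta\}\big]\le\mathbb E\sum_ef_e\mathbf 1\{e\in G\}=\mathbb E\sum_ef_eq_e.$$
We always have $\sum_ef_e\le n(\Delta+1)^{\ell-1}$. If $f_{uv}>0$, then $d_u+d_v+d_*+1\le4(\Delta+1)$. Theorem 3.1 gives the result.

For part 2, put $\lambda=\sqrt{\log n}$ and $J=\lceil\lambda\rceil$. Suppose the largest degree exceeds $(1+\bar d)e^{10\lambda}$. Let $b$ be the least power of two with $b\ge1+\bar d$, and let $D_j=3^jbe^{8\lambda}$. For large $n$ we have $S_{D_J}\ge1$, while $S_{D_0}\le n^2$. So some $j<J$ satisfies $S_{3D_j}\ge e^{-2\lambda}S_{D_j}$. If $T$ is the least power of two with $T\ge S_{D_j}$, then
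$$S_0\le bn,\qquad S_{D_j}\le T,\qquad S_{3D_j}\ge e^{-2\lambda}T/2.$$
For a fixed triple $(b,j,T)$, this event has probability $O(\lambda e^{-2\lambda})$ by Lemma 5.1 and Markov's inequality. There are $O(\lambda^5)$ possible triples. The total is at most $e^{-\lambda}$ for large $n$. $\square$

## 6 Theory for Local Limits

In this section we prove the remaining results. In Sections 6.1 and 6.2, $G=G_n\to\pi$ is drawn from a submodular prior. We assume $p_0<1$, as otherwise Theorem 3.3 is trivial.

Part 1 of that theorem follows from Section 5. If $\pi$ had cycles, then for some $\ell$ and $\Delta$ the graph $G$ would, with high probability, have $d_*\le\Delta$ and order $n$ cycles of length $\ell$ with all degrees at most $\Delta$. This contradicts Theorem 3.2.

### 6.1 The degree tail

We use the isolated nodes of a sample as spare nodes, and build a regular graph on them. If large degrees were too cheap, the graphs built in this way would have total probability greater than one.

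**Lemma 6.1.** *We have $p_0>0$, and with positive probability under $\pi$ the component of the root is a single edge.*

*Proof.* Let $a_k$ be the probability that a given node has a given $k$-set as its neighbourhood. Then $n^ka_k\to k!\,p_k$. Fact A.2 gives $a_k^2\le a_{k-1}a_{k+1}$, so $p_k>0$ implies $p_{k-1}>0$. Hence $p_0,p_1>0$.

It follows that, for some $k$, a positive fraction of the nodes have degree one and a neighbour of degree $k+1$. Fix nodes $u,v$ and disjoint $k$-sets $A,B$ avoiding them. Let $s(A,B)$ be the probability that $u$ and $v$ have neighbourhoods $A\cup\{v\}$ and $B\cup\{u\}$. By symmetry,
$$s(A,\emptyset)=s(\emptyset,B)\ge cn^{-1-k},\qquad s(A,B)\le Cn^{-1-2k}.$$
Fact A.2 then gives $s(\emptyset,\emptyset)\ge c^2/(Cn)$. $\square$

Let $I$ be the set of isolated nodes of $G$. For a graph $H$ with node set $X\subseteq I$, and $L\in\{0,1,\dots,\infty\}$, define
$$W^L(H)=\sum_B\frac{\mu(G\cup H\cup B)}{\mu(G)}.$$
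Here $B$ ranges over the sets of pairs that join $X$ to $V\setminus I$, with at most $L$ pairs at each node of $X$. Given $G$, this depends only on the isomorphism type of $H$, including its isolated nodes. We write $v(H)$ for the number of nodes of $H$, and set $W^L(H)=0$ if $v(H)>N_0$.

An *$L$-copy* of $H$ in a graph is an ordered tuple of distinct nodes such that:

- the tuple induces $H$;
- each of its nodes has at most $L$ neighbours outside the tuple;
- each of those outside neighbours itself has a neighbour outside the tuple.

For a tree $T$ and $L<\infty$, the number of $L$-copies of $T$ in $G$, divided by $n$, is the average of a bounded function of balls. We denote its limit by $a^L(T)$.

**Lemma 6.2.** *For every finite forest $H$ and every $L<\infty$, we have in probability*
$$n^{|H|}W^L(H)\to w^L(H):=\prod_T\frac{a^L(T)}{p_0^{v(T)}}>0,$$
*where $T$ runs over the components of $H$.*

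*Proof.* Let $H$ have $j$ nodes and $c$ components, so that $|H|=j-c$. Put
$$Y_H=n^{-c}N_0(N_0-1)\cdots(N_0-j+1)\,W^L(H),\qquad a=\prod_Ta^L(T).$$
Triples consisting of $G$, a placement of $H$ in $I$, and a set $B$ correspond bijectively to graphs $G'=G\cup H\cup B$ with a marked $L$-copy of $H$. The inverse map deletes all edges that touch the copy. So $\mathbb EY_H$ is $n^{-c}$ times the expected number of $L$-copies of $H$. Only $o(n^2)$ pairs of nodes lie within any fixed distance of each other, so $\mathbb EY_H\to a$.

In this correspondence $N_0(G)\ge N_0(G')$, and $G'$ has $O(n^c)$ copies. Hence the event $N_0<p_0n/2$ contributes $o(1)$ to $\mathbb EY_H$.

Outside that event, applying (1) term by term gives $W^L(H)^2\le W^L(H\sqcup H)$. So $Y_H^2\le(1+o(1))Y_{H\sqcup H}$, and the mean of the right side tends to $a^2$. Chebyshev's inequality gives $Y_H\to a$. The stated limit follows since $N_0/n\to p_0$.

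For positivity, (1) gives $W^L(H)\ge W^0(K_2)^{|H|}$, and $a^0(K_2)>0$ by Lemma 6.1. $\square$

For a tree $T$ with an edge $e$, put $\theta^L(T,e)=w^L(T)/w^L(T-e)$. A single node has $w^L\le1/p_0$, so for every $L$,
$$\theta^L(K_2,e)\ge a^0(K_2)>0.\tag{4}$$

**Lemma 6.3.** *There is a constant $C_0$ with the following property. Let $D\ge1$. For $0\le j<D$, let $T_j$ be a tree with an edge $e_j$ such that $T_j-e_j$ has maximum degree at most $j$. Then for every $L<\infty$,*
$$\prod_{j<D}\theta^L(T_j,e_j)\le(C_0D)^D.$$

*Proof.* Let $\Xi=\sum_HW^\infty(H)$, summed over all graphs $H$ with node set $I$. The graph $G$ is determined by $G\cup H\cup B$ and the set $I$. Hence $\mathbb E\,\Xi\le2^n$, and $\Xi\le3^n$ with high probability.

Suppose that $H$ has node set $I$, that $e\notin H$, and that $H+e$ contains a tree $T$ through $e$. Apply Fact A.1 to the two families summed in $W^\infty(H)$ and $W^L(T)$. Their unions are counted in $W^\infty(H+e)$, and their intersections in $W^L(T-e)$. So
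$$\frac{W^\infty(H+e)}{W^\infty(H)}\ge\frac{W^L(T)}{W^L(T-e)}.\tag{5}$$

Let $t=2\lfloor N_0/2\rfloor$. On $t$ nodes of $I$, take disjoint perfect matchings $M_0,\dots,M_{D-1}$ whose union $H$ has few short cycles, as in Fact A.4. We build $H$ one edge at a time, in the order of the matchings. The edgeless graph has $W^\infty\ge1$.

All but $o(n)$ edges $e\in M_j$ have an acyclic neighbourhood of radius $v(T_j)$ in $H$. The earlier matchings form a $j$-regular graph, so such an edge completes a copy of $T_j$ with $e$ in the role of $e_j$. For the remaining edges we use (5) with $T=K_2$. Lemma 6.2 gives, with high probability and for all such $H$ at once,
$$W^\infty(H)\ge e^{-o(n)}\prod_{j<D}\big(\theta^L(T_j,e_j)/n\big)^{t/2}.$$

There are at least $(t/e)^{t/2}$ perfect matchings on $t$ nodes, and each $H$ arises from at most $D^{tD/2}$ sequences of matchings. Therefore
$$3^n\ge\Xi\ge e^{-o(n)}\left[\Big(\frac{t}{eDn}\Big)^D\prod_{j<D}\theta^L(T_j,e_j)\right]^{t/2}.$$
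Since $t/n\to p_0$, we may take $C_0=3^{2/p_0}e/p_0$. $\square$

We can now remove the truncation. Taking all but one of the $T_j$ to be $K_2$ and using (4), we see that each $\theta^L(T,e)$ is bounded uniformly in $L$. By induction on the number of edges, the increasing limits $w=\lim_Lw^L$ and $a=\lim_La^L$ are finite.

Let $H,H'$ be subgraphs of a forest, both with its full node set. Fact A.1 gives $W^L(H)W^L(H')\le W^{2L}(H\cup H')W^L(H\cap H')$. Hence
$$w(H)\,w(H')\le w(H\cup H')\,w(H\cap H').\tag{6}$$

For finite rooted trees $\sigma,\tau$, let $\sigma\tau$ be the tree formed by joining their roots with an edge, and put
$$\theta(\sigma,\tau)=\frac{w(\sigma\tau)}{w(\sigma)w(\tau)}.$$
Let $\kappa_j$ be the supremum of $\theta(\sigma,\tau)$ over trees $\sigma,\tau$ of maximum degree at most $j$. The $\kappa_j$ are positive and non-decreasing. Lemma 6.3 gives, for $D\ge1$,
$$Q_D:=\kappa_0\cdots\kappa_{D-1}\le(C_0D)^D,\qquad\kappa_D\le(2C_0D)^2/\kappa_0.\tag{7}$$
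The second bound follows from $\kappa_0^D\kappa_D^D\le Q_{2D}$. We set $Q_0=1$.

**Lemma 6.4.** *If $\sigma$ and $\tau$ have maximum degrees at most $i$ and $j$, then $\theta(\sigma,\tau)\le\sqrt{\kappa_i\kappa_j}$.*

*Proof.* Assume $i\ge j$. By (6), enlarging $\sigma$ does not decrease $\theta(\sigma,\tau)$. So we may assume that $\tau$ is a rooted subtree of $\sigma$. Apply (6) to the subgraphs $\sigma\tau$ and $\tau\sigma$ of $\sigma\sigma$. The factors from isolated nodes cancel, leaving $w(\sigma\tau)^2\le w(\sigma\sigma)w(\tau\tau)$. Now divide by $w(\sigma)^2w(\tau)^2$. $\square$

*Proof of Theorem 3.3, part 2.* For $\mathbf t=(t_1,\dots,t_k)$, let $T_{\mathbf t}$ be the tree whose root has $k$ children, the $i$th of which has $t_i$ leaf children.

Consider a root of degree $k$ in the limit tree. Take the root, its neighbours, and all nodes of degree one at distance two. For large $L$ these nodes form an $L$-copy of some $T_{\mathbf t}$. Counting orderings gives
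$$k!\,p_k\le\sum_{\mathbf t}\frac{a(T_{\mathbf t})}{t_1!\cdots t_k!}.$$

A single node has $a\le1$. So $a(T_{\mathbf t})$ is at most the product of the ratios $\theta$ met when $T_{\mathbf t}$ is built edge by edge, in any order. By symmetry assume $t_1\le\dots\le t_k$.

We first build the star at each child. By Lemma 6.4, the $i$th star contributes at most $(\kappa_0^{t_i}Q_{t_i})^{1/2}$. We then join the children to the root in order. When child $i$ is joined, the component of the root has maximum degree at most $\max(i-1,t_i+1)$. So this edge contributes at most
$$\big(\kappa_{\max(i-1,\,t_i+1)}\,\kappa_{t_i+1}\big)^{1/2}\le(\kappa_{i-1}/\kappa_0)^{1/2}\,\kappa_{t_i+1}.$$
Multiplying these bounds and summing over $\mathbf t$,
$$k!\,p_k\le Q_k^{1/2}\left(\sum_{t\ge0}\frac{\kappa_0^{(t-1)/2}\,Q_t^{1/2}\,\kappa_{t+1}}{t!}\right)^k.$$
The series converges by (7). The result follows from $Q_k\le(C_0k)^k$ and $k!\ge(k/e)^k$. $\square$

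### 6.2 Growth of spheres

The lower bound on growth comes directly from (1). For the upper bound, we show that faster growth would let a change at one node spread without limit.

**Lemma 6.5.** *Every attainable law satisfies $\rho_\ell^2\le\rho_{\ell-1}\rho_{\ell+1}$ for $\ell\ge1$.*

*Proof.* Fix distinct nodes $v_0,\dots,v_{\ell+1}$. For a path $P$ on some of these nodes, let $\mathcal A^L(P)$ be the event that $P\subseteq G$ and that all $\ell+2$ nodes have degree at most $L$. If $P$ has $j$ edges, then by symmetry
$$n^j\mu(\mathcal A^L(P))\to\rho_j^L\,(p_0+\dots+p_L)^{\ell+1-j}.$$
Here $\rho^L_j$ is the expected number of $j$-edge paths from the root with all degrees at most $L$. Fact A.1, applied to the paths $v_0\dots v_\ell$ and $v_1\dots v_{\ell+1}$, gives $(\rho_\ell^L)^2\le\rho_{\ell-1}^L\rho_{\ell+1}^{2L}$. The limit is a tree, so $\rho^L_j\uparrow\rho_j$ as $L\to\infty$. $\square$

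For $\delta\in(0,1)$, mark each node of a sample from $\pi$ independently with probability $\delta$. Delete the marked nodes and their neighbours. Let $\pi_\delta$ be the law of the component of the root, given that the root survives, and let $\rho^\delta_\ell$ be its expected sphere sizes. By monotone convergence, $\rho_\ell^\delta\to\rho_\ell$ as $\delta\to0$.

**Lemma 6.6.** *The law $\pi_\delta$ is attainable. Moreover there are $x_1,x_2,\ldots\ge0$ with $\sum_jx_j<\infty$ such that, for all $\ell\ge1$,*
$$\rho^\delta_\ell=\sum_{j=1}^{\ell}x_j\,\rho^\delta_{\ell-j}.\tag{8}$$

*Proof.* **Pinning.** Let $A$ be the first $\lceil\delta n\rceil$ nodes, and reveal all pairs that touch $A$. Let $V'$ be the set of nodes outside $A$ with no neighbour in $A$.

Given the isomorphism class of $G$, the set $A$ is a uniform sample of its nodes. Hence $G[V']\to\pi_\delta$. Also, in probability, $|V'|/n$ tends to a positive constant, and the fraction of $V'$ that is isolated in $G$ tends to some $p'>0$.

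The fraction of $A$ that is isolated, multiplied by $n$, estimates $N_0$ with mean squared error at most $n/(4\delta)$. So with probability at least $3/4$, the conditional variance of $N_0$ given the revealed pairs is at most $n/\delta$.

We may therefore fix an outcome of the revealed pairs for each $n$, such that the conditional laws $\mu'$ satisfy this variance bound and the limits above. Each $\mu'$ satisfies (1) and is invariant under permutations of $V'$. By Fact A.2, $\pi_\delta$ is attainable.

Fix $u\in V'$. Let $G^+$ have law $\mu'$, and let $G^-$ have law $\mu'$ conditioned on $u$ being isolated. That event has probability $p'+o(1)$, so the limits above hold for $G^-$ as well. The revealed pairs determine which nodes outside $V'$ are isolated. So by symmetry,
$$\mathbb EN_0(G^-)-\mathbb EN_0(G^+)=\frac{\operatorname{Var}_{\mu'}N_0}{|V'|\,\mu'(u\text{ is isolated})}\le K,\tag{9}$$
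where $K$ does not depend on $n$.

**Coupling.** Fix $R$. Write $\Gamma^\pm=G^\pm[V']$, and let $L_j$ be the set of nodes at distance $j$ from $u$ in $\Gamma^+$. At stage $j=1,\dots,R$ we reveal, in both graphs, all remaining pairs that touch $L_{j-1}$. A final stage reveals everything else.

At each stage, each graph is sampled from its own conditional law given its own revealed pairs. By Fact A.3 this can be done so that $G^-\subseteq G^+$.

Call $y\in L_j$ *new* if $G^-$ has no edge from $y$ to $L_0\cup\dots\cup L_{j-1}$. Let $X_j$ be the number of new nodes in $L_j$, and list them as $y_{j,1},y_{j,2},\dots$ in order of their labels. This list is known after stage $j$.

Let $Y_j$ be the set of all nodes of $V'$ that lie outside $L_0\cup\dots\cup L_{j-1}$ and have no $G^-$ edge to that set. It contains the new nodes of $L_j$. Its complement in $V'$ lies in $L_0\cup\dots\cup L_j$, whose size is bounded in probability.

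Given the first $j$ stages, the law of $G^-$ is invariant under permutations of $Y_j$. A property of $y_{j,i}$ in $G^-$ may therefore be replaced by its average over $Y_j$, and these averages converge in probability. So for each $r$ and each rooted graph $t$,
$$\mathbb P(X_j\ge i,\ \text{the }r\text{-ball of }y_{j,i}\text{ in }\Gamma^-\text{ is }t)=\mathbb P(X_j\ge i)\,\pi_\delta(\text{the }r\text{-ball is }t)+o(1),\tag{10}$$
$$\mathbb P(X_j\ge i,\ y_{j,i}\text{ is isolated in }G^-)=\mathbb P(X_j\ge i)\,p'+o(1).\tag{11}$$

**Counting.** Let $Z_{j,i,r}$ be the number of nodes at distance $r$ from $y_{j,i}$ in $\Gamma^-$, or zero if $X_j<i$. With high probability the $R$-ball of $u$ in $\Gamma^+$ is a tree. Every path from $u$ in this tree has a last edge that is missing from $G^-$, because its first edge is missing. Classifying paths by that edge gives
$$|L_\ell|=\sum_{j=1}^{\ell}\sum_{i=1}^{X_j}Z_{j,i,\ell-j},\qquad1\le\ell\le R.$$

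All these variables are bounded in probability. Pass to a subsequence on which they converge jointly in law, and let $x_j$ be the mean of the limit of $X_j$. Taking expectations in the limiting identity and using (10) gives (8) for $\ell\le R$.

A new node is never isolated in $G^+$, and $G^-\subseteq G^+$. So $N_0(G^-)-N_0(G^+)$ is at least the number of new nodes that are isolated in $G^-$. By (9), (11) and Fatou's lemma,
$$x_1+\dots+x_R\le K/p'.$$
Equation (8) now shows inductively that each $\rho^\delta_\ell$ is finite. It also determines the $x_j$, so they do not depend on $R$. $\square$

*Proof of Theorem 3.3, part 3.* Let $b_\ell=\rho^\delta_{\ell+1}/\rho^\delta_\ell$. By Lemmas 6.5 and 6.6 this sequence is non-decreasing, and $b_0=x_1=\rho_1^\delta>0$. Subtract $b_\ell$ times (8) at $\ell$ from (8) at $\ell+1$. For $\ell\ge1$ this gives
$$x_{\ell+1}=\sum_{j=1}^{\ell}x_j\,\rho^\delta_{\ell-j}\,(b_\ell-b_{\ell-j})\ \ge\ (b_\ell-b_0)\,x_\ell.$$

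Suppose that $b_s\ge b_0+1$ for some $s$. At the first $\ell$ with $b_\ell>b_0$, the term $j=1$ shows that $x_{\ell+1}>0$. The inequality then keeps all later $x_j$ positive, and makes them non-decreasing from $j=s+1$ onwards. This contradicts $\sum_jx_j<\infty$.

Hence $\rho_1^\delta\rho^\delta_\ell\le\rho^\delta_{\ell+1}\le(\rho^\delta_1+1)\rho^\delta_\ell$ for all $\ell$. Since $m<\infty$ by part 2, letting $\delta\to0$ gives the bounds on growth.

Finally, let $d$ be the degree of the root. Counting two-edge paths with bounded degrees by their ends and by their centres, and then removing the bound, gives $\rho_2=\mathbb E[d(d-1)]$. The case $\ell=1$ therefore reads $m\le\operatorname{Var}d\le2m$. $\square$

### 6.3 Proof of Theorem 3.4

We show that a local structure which is not exponentially unlikely can be made typical by pinning.

*Proof.* Suppose the conclusion fails for $\pi$. List the events "the $r$-ball is $t$" as $E_1,E_2,\dots$. Fix $j$, and let $r$ be the largest radius among $E_1,\dots,E_j$.

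Choose $K$ so that, under $\pi$, the $(r+1)$-ball has more than $K$ nodes with probability less than $1/(8j)$. Let $O$ be the neighbourhood of $\pi$ in which this remains true and the probability of each $E_i$, $i\le j$, differs from $\pi(E_i)$ by less than $1/j$. Put $\delta=1/(16jK)$ and $c=\delta/j^2$. By assumption, there are priors on arbitrarily many nodes with $\mu(\pi_G\in O)>e^{-cn}$.

Let $A$ be the first $\lceil\delta n\rceil$ nodes. Reveal all pairs that touch a node within distance $r$ of $A$, and let $V'$ be the set of nodes at distance greater than $r+1$ from $A$. Call the outcome *good* if:

- $|V\setminus V'|\le n/j$;
- the frequency of each $E_i$, $i\le j$, among the nodes of $A$ is within $2/j$ of $\pi(E_i)$.

Let $\mathcal B$ be the event that one of these frequencies differs from $\pi_G(E_i)$ by more than $1/j$. Given the isomorphism class of $G$, Hoeffding's inequality for sampling without replacement bounds the probability of $\mathcal B$ by $2je^{-2cn}$.

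Given a class with $\pi_G\in O$, the expected size of $V\setminus V'$ is at most $n/(8j)+K|A|\le n/(4j)$ for large $n$. So the outcome is good with overall probability at least $e^{-cn}/2$. It follows that, for large $n$, some good outcome gives $\mathcal B$ conditional probability at most $1/j$.

Condition on that outcome. With probability at least $1-1/j$ we have $|\pi_G(E_i)-\pi(E_i)|\le3/j$ for all $i\le j$. As $j\to\infty$, the conditioned graphs converge to $\pi$. So do their restrictions to $V'$, because deleting $o(n)$ nodes does not change a locally finite limit. By Fact A.2 and symmetry, the restrictions are drawn from submodular priors. Hence $\pi$ is attainable. $\square$

### 6.4 Proof of Proposition 3.5

*Proof.* Let $\Theta\ge0$ be a random variable, and put $\psi(t)=\mathbb Ee^{t\Theta}$. Consider the degree prior
$$\mu(G)\propto n^{-|G|}\prod_v\mathbb E\,\Theta^{d_v}.$$
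It is submodular, because moment sequences are log-convex. Suppose that $\varphi(t)=\log\psi(t)-t^2/2$ has a unique maximiser $t_*>0$ on $[0,\infty)$, and that $\varphi(t)\le C-ct^2$ for some $c>0$.

We sample from $\mu$ as follows. Draw $t\ge0$ with density proportional to $e^{n\varphi(t)}$. Given $t$, draw independent degrees from
$$p_k(t)=\frac{t^k\,\mathbb E\,\Theta^k}{k!\,\psi(t)}.$$
Condition on the sum being even, which has probability at least $1/2$. Then pair the half-edges uniformly, and condition on the result being simple.

To see that this gives $\mu$, note that $\int_0^\infty t^{2M}e^{-nt^2/2}\,dt$ is proportional to $n^{-M}(2M-1)!!$. A simple graph with $M$ edges arises from $\prod_vd_v!$ of the $(2M-1)!!$ pairings.

Since $t\to t_*$ in probability, Fact A.5 shows that the limit is the unimodular Galton–Watson tree with degree law $p_k(t_*)$.

For the first claim, let $\Theta=\sqrt m\pm1$ with probabilities proportional to $e^{\mp\sqrt m}$. Up to an additive constant,
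$$\varphi(t)=\log\cosh(t-\sqrt m)-(t-\sqrt m)^2/2,$$
so $t_*=\sqrt m$. The degree law is an equal mixture of Poisson laws with means $m\pm\sqrt m$. It has mean $m$ and variance $2m$, so each node other than the root has $m+1$ children on average.

For the second claim, let $\Theta=|\xi|/2$ with $\xi$ standard normal. Then $\varphi(t)=\log(2\Phi(t/2))-3t^2/8$, where $\Phi$ is the normal distribution function. This is strictly concave, with $\varphi'(0)>0$. Since $\mathbb E\,\Theta^k\ge(c'k)^{k/2}$, we get $p_k(t_*)\ge(c/k)^{k/2}$. $\square$

## 7 Conclusion and Discussion

### 7.1 Summary of contributions

We have shown that symmetry and diminishing returns, with no further structure, limit what a prior over graphs can generate. They rule out polynomially large hubs at every density, and clustering among nodes of comparable degree up to $o(n/\log n)$. In the local limit, the heaviest order of tail is already reached by a degree prior. For $m\ge1$, so are the largest variance and the fastest growth.

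### 7.2 Applications

Our results concern samples from the prior. They do not conflict with the reconstruction accuracy that Defazio (2014) reports for the relaxed regulariser, since a useful penalty need not be a realistic generative model.

They do give simple checks for generative use. A sparse limiting network with degree variance above twice its mean, or with a positive density of triangles, is exponentially unlikely under every ERG model with non-negative interaction terms. This holds however many terms are included and however they are tuned. A model for such a network must give up either submodularity or symmetry between the nodes.

### 7.3 Open problems

We do not know whether the factor $e^{10\sqrt{\log n}}$ in Theorem 3.2 can be replaced by a power of $\log n$. We also lack a complete description of the attainable laws. The examples of Section 6.4 satisfy
$$\sum_kp_ks^k\le e^{m(s^2-1)/2}\qquad(s\ge1).$$
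This inequality would imply both our tail bound and our upper bound on the variance. We conjecture that it holds for every attainable law, but have not proved it.

## Appendix A: Standard Results

In Facts A.1 to A.3, $\mu$ is a positive distribution on the subsets of a finite set, and it satisfies (1).

**Fact A.1** (Ahlswede and Daykin, 1978). For families $\mathcal A,\mathcal B$, let $\mathcal A\vee\mathcal B$ and $\mathcal A\wedge\mathcal B$ be the families of all unions and all intersections of a member of $\mathcal A$ with a member of $\mathcal B$. Then $\mu(\mathcal A)\mu(\mathcal B)\le\mu(\mathcal A\vee\mathcal B)\,\mu(\mathcal A\wedge\mathcal B)$.

**Fact A.2** (Karlin and Rinott, 1980). Condition (1) is preserved by conditioning on the states of some coordinates, and by marginalising out coordinates.

**Fact A.3** (Holley, 1974). Let $\eta\subseteq\eta'$ be two configurations of the same set of coordinates. The conditional laws given $\eta$ and $\eta'$ can be coupled so that the first sample is contained in the second.

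**Fact A.4** (see Wormald, 1999). Fix $D$ and $R$, and take $D$ independent uniform perfect matchings on $t$ points. As $t\to\infty$, with probability bounded away from zero they are disjoint and their union has at most $\sqrt t$ cycles of length at most $R$.

**Fact A.5** (Janson, 2009; van der Hofstad, 2024, Chapter 4). Suppose that degree sequences converge in distribution and in their first two moments to a law with positive mean and finite variance. Then the uniform pairing is simple with probability bounded away from zero. It converges locally in probability to the unimodular Galton–Watson tree with that degree law.
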